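# Five Responses Suffice: Distribution-Free Pessimism for DPO without Persistent Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for pessimistic preference optimization usually require the true reward to lie in a known class. LatentCP-DPO builds uncertainty sets without this requirement, but pays with a bias that does not vanish. We determine when that price is avoidable if each prompt receives one Plackett–Luce ranking of $K$ responses sampled from the reference policy. The threshold is exactly $K=5$.

For $K\ge5$, we construct a pessimistic objective that is a finite-sample lower confidence bound on the true improvement of every policy, under every bounded reward. When the pilot policy is consistent, the maximizer of this objective is asymptotically optimal and its certificate converges to the optimal improvement. For an accurate, nondegenerate pilot, the slack of the certificate is $O((\log(1/\delta)/n)^{1/4})$.

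Both the threshold and the rate are optimal once the reward range is large enough. For $K\le4$, any procedure that guarantees no loss against the reference policy forfeits essentially all available improvement on a simple instance, even with a perfect pilot. For every fixed $K$, the fourth-root rate cannot be improved. The positive result holds although the reward itself remains unidentified: we prove that reward errors invisible to five-response rankings can only make the pilot policy better than it appears.

## 1 Introduction

Direct Preference Optimization (DPO) fits a policy to observed preferences (Rafailov et al., 2023), while the policy is judged by a reward that is never observed. A reward model can predict held-out comparisons as well as the data allow and still be wrong about the sign of the policy's improvement. For example, a style of response may usually win and occasionally be disastrous. Pessimism is meant to guard against this, but its standard analysis assumes that the reward class contains the truth.

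Xu et al. (2026) proposed a distribution-free alternative. Their method, LatentCP-DPO, calibrates uncertainty sets for latent rewards around a pilot policy and maximizes a worst-case likelihood. The sets are valid for arbitrary rewards. However, the suboptimality bound contains a term that does not vanish with more data, and the authors prove that the resulting bias is real. This leaves two questions: *Can a pessimistic method be valid for every reward and still converge to the optimal policy when its pilot is accurate*, and *how much feedback per prompt does this require*?

We answer both questions for a policy-level guarantee, namely a lower confidence bound on the true improvement over the reference policy. Our contributions are as follows.

- **Pessimism without persistent bias.** From one ranking of five responses per prompt, we build an objective that lower-bounds the improvement of all policies simultaneously (Theorem 1). Its slack tends to zero with the pilot error and the calibration error, independently of the numbers of prompts and responses (Theorem 3).

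- **A stable attenuation inequality.** If a pilot nearly passes a certain five-response test, then its true improvement is at least its predicted improvement, up to a controlled error (Theorem 2). The reward error may depend on the response arbitrarily.

- **Four responses do not suffice.** For $K\le4$ and a large enough reward range, persistent suboptimality is unavoidable for every safe procedure (Theorem 4). This includes Bradley–Terry feedback.

- **The optimal rate.** For every fixed $K$ and a large enough reward range, a slack of order $(\log(1/\delta)/n)^{1/4}$ is necessary (Theorem 5). Upper confidence bounds, in contrast, fail to be tight for every $K$ (Proposition 1).

## 2 Related Work

**Provable and Pessimistic Preference Optimization.** Zhu et al. (2023), Zhan et al. (2024) and Huang et al. (2025) analyze pessimism under realizability. Thomas et al. (2015) certify policy improvement without a model when rewards are observed. The closest work is Xu et al. (2026), which builds on the latent conformal sets of Zheng et al. (2026). We keep its pilot, calibration and optimization stages, but calibrate a different quantity and certify policy value in place of reward coverage.

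**Distribution-Free Inference for Latent Quantities.** Barber (2020) showed that valid intervals for a label probability cannot shrink when features do not repeat; see also Lee and Barber (2021). Our reduction from mixtures to fixed rewards follows this line of argument. Johnson et al. (2024) avoid the obstruction by multiplying residuals from two labels of the same input. We also multiply residuals, but obtain both from one ranking.

Gölz et al. (2025) show that single comparisons do not identify the best alternative in average utility. Aiyer and Shao (2026) show that recovering the sign of a utility gap $\Delta$ on every instance takes $\Theta(\log(1/\Delta))$ repeated comparisons per context. We ask for validity on every instance and tightness only when the pilot is accurate, and we use no repeated labels.

**Proportional Hazards and Rank Statistics.** The Plackett–Luce (PL) likelihood is the partial likelihood of Cox (1972); Nagpal (2025) discusses this connection for preference models. Our statistic combines a pairwise hazard residual, related to the test of Gill and Schumacher (1987), with the five-point squaring device of Hoeffding (1948). Similar sums of squares are used to force permutation limits (Král' and Pikhurko, 2013; Glebov et al., 2015).

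It is classical that omitted independent covariates attenuate hazard ratios (Gail et al., 1984) and that frailty can preserve proportional hazards (Hougaard, 1986). The identification theorem of Elbers and Ridder (1982) assumes frailty independent of the covariates. Theorem 2 requires no such independence and is quantitatively stable.

## 3 Preliminaries

**KL-Regularized Improvement.** Prompts $s\sim\rho$ and responses $a\in\mathcal A(s)$ range over finite sets of arbitrary size. The reference policy $\pi_{\rm ref}$ has full support, and $\beta>0$. Write $H(\pi)=\mathbb E_s D_{\rm KL}(\pi(\cdot|s)\|\pi_{\rm ref}(\cdot|s))$. The improvement of $\pi$ under a reward $r$ is

$$
G_r(\pi)=\mathbb E_s\sum_a\big(\pi(a|s)-\pi_{\rm ref}(a|s)\big)r(s,a)-\beta H(\pi).
$$

For the true reward $r^\star$, the maximizer is $\pi^\star\propto\pi_{\rm ref}e^{r^\star/\beta}$. Put $G^\star=G_{r^\star}(\pi^\star)$ and $\mathrm{SubOpt}_\beta(\pi)=G^\star-G_{r^\star}(\pi)$.

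**Preference Model.** A PL ranking of $a^1,\dots,a^K$ lists the candidates in increasing order of independent exponential arrival times $T_k$ with rates $e^{r^\star(s,a^k)}$. Only the order is observed.

**Assumption 1 (Sampling).** The $n$ preference units are i.i.d. Each consists of a prompt $s\sim\rho$, responses $a^1,\dots,a^K$ drawn i.i.d. from $\pi_{\rm ref}(\cdot|s)$, and one PL ranking.

**Assumption 2 (Bounded Rewards).** All rewards, including the pilot reward below, take values in $[-B,B]$ for a known $B>0$. We write $M=e^B$.

Both assumptions are in force throughout.

**Valid and Safe Procedures.** A procedure may be randomized and may know $\rho,\pi_{\rm ref},B,\beta$. It outputs a policy $\widehat\pi$ and a certificate $\widehat L$. It is *$\delta$-valid* if

$$
\mathbb P_r\{G_r(\widehat\pi)\ge\widehat L\}\ge1-\delta\quad\text{for every reward } r.
$$

It is *$\delta$-safe* if $\mathbb P_r\{G_r(\widehat\pi)\ge0\}\ge1-\delta$ for every $r$. Always returning $\pi_{\rm ref}$ is safe, so the issue is whether safety is compatible with learning.

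## 4 The Certified DPO Framework

Let $K\ge5$. We use only the relative order of the first five candidates.

### 4.1 Pilot Policy and Discrepancy Score

Let $\widehat r$ be a pilot reward fitted on separate data, and let $\pi_{\rm pil}\propto\pi_{\rm ref}e^{\widehat r/\beta}$. For a DPO pilot, $\widehat r$ is its implicit reward. We condition on the pilot throughout.

Given a unit, put $x_k=e^{\widehat r(s,a^k)}$. For $(i,j)\in\{(1,2),(3,4)\}$, define

$$
\xi_{ij}=\begin{cases}x_j,& i\text{ is ranked first among }i,j,5,\\ -x_i,& j\text{ is ranked first among }i,j,5,\\ 0,&5\text{ is ranked first among }i,j,5,\end{cases}
\qquad Z=\min(x_1,x_3)\,\xi_{12}\,\xi_{34}.
$$

For $u\in[-B,B]^{\mathcal A(s)}$, let $\mathcal D_s(u)$ be the expectation of $Z$ at prompt $s$ when the reward there is $u$. We abbreviate $\mathcal D_s(r(s,\cdot))$ to $\mathcal D_s(r)$.

**Lemma 1 (Discrepancy).** *For every $s$ and $u$,*

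$$
0\le\mathcal D_s(u)\le4M^{11}\operatorname{Var}_{a\sim\pi_{\rm ref}(\cdot|s)}\big(u(a)-\widehat r(s,a)\big).
$$

### 4.2 Calibration

Let $\bar Z$ be the average score over the $n$ units. For $\delta\in(0,1)$, define $\widehat\varepsilon>0$ by

$$
\widehat\varepsilon^{\,2}=\max(\bar Z,0)+M^3\sqrt{2\log(1/\delta)/n}.
$$

### 4.3 From the Calibrated Discrepancy to Pessimistic DPO

Define the prompt-level pessimistic objective

$$
\mathcal L(\pi;s)=\min_{u\in[-B,B]^{\mathcal A(s)}}\Big\{\sum_a\big(\pi(a|s)-\pi_{\rm ref}(a|s)\big)u(a)+\frac{\mathcal D_s(u)}{\widehat\varepsilon}\Big\}-\beta D_{\rm KL}\big(\pi(\cdot|s)\|\pi_{\rm ref}(\cdot|s)\big),
$$

and let $L(\pi)=\mathbb E_s\mathcal L(\pi;s)-\widehat\varepsilon$.

Choose any $\widetilde\pi$ with $L(\widetilde\pi)\ge L(\pi_{\rm pil})$. Examples are the pilot itself and a maximizer of $L$ over a class containing the pilot. *Certified DPO* returns $(\widehat\pi,\widehat L)=(\widetilde\pi,L(\widetilde\pi))$ if $L(\widetilde\pi)>0$, and $(\pi_{\rm ref},0)$ otherwise.

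**Theorem 1 (Finite-Sample Validity).** *For every true reward and every pilot, with probability at least $1-\delta$,*

$$
G_{r^\star}(\pi)\ge L(\pi)\quad\text{simultaneously for all policies }\pi.
$$

*In particular, Certified DPO is $\delta$-valid and $\delta$-safe.*

Lemma 1 and Theorem 1 are proved in Appendix A.

**Remark 1 (Unlabeled prompts).** Knowledge of $\rho$ is not essential. If $\widetilde\pi$ is the pilot or the promptwise maximizer of $\mathcal L$, then $\mathcal L(\widetilde\pi;s)\in[-4B,2B]$. By Hoeffding's inequality, we may replace $\mathbb E_s$ by an average over $n_{\rm opt}$ fresh prompts and subtract $6B\sqrt{\log(1/\delta)/(2n_{\rm opt})}$. This adds $\delta$ to the failure probability.

## 5 Theoretical Results

The main difficulty is to show that $L$ is not too conservative, since $\mathcal D_s(u)$ can vanish at rewards far from the pilot. The next theorem shows that such rewards are harmless to policies that favor high pilot scores. For a function $\varphi$ on $[1/M,M]$, write $\|\varphi\|=\sup|\varphi|+\operatorname{Lip}(\varphi)$.

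**Theorem 2 (Stable Attenuation Inequality).** *Fix $s$ and $u$. For $a\sim\pi_{\rm ref}(\cdot|s)$, let $x=e^{\widehat r(s,a)}$ and $w=e^{u(a)}$. Let $h$ be nondecreasing, with $\|h\|\le h_0$ and $\mathbb Eh(x)=0$. Put*

$$
\kappa=\mathbb E[xh(x)]\ge0,\qquad\sigma^2=\min_{b\in\mathbb R}\mathbb E(w-bx)^2,\qquad\varepsilon=\sqrt{\mathcal D_s(u)}.
$$

*There are $c,C>0$, depending only on $B$ and $h_0$, such that for every $\ell\ge2$,*

$$
\mathbb E[h(x)\log w]-\mathbb E[h(x)\log x]\ \ge\ (c\kappa-Ce^{-c\ell})\,\sigma^2-Ce^{C\ell}\varepsilon .
$$

With $h=\pi_{\rm pil}/\pi_{\rm ref}-1$, the left side is the true improvement at $s$ minus the predicted one.

The mechanism is easiest to see when $\varepsilon=0$. Then responses of pilot weight $x$ have survival function $e^{-x\Lambda(t)}$ for a common clock $\Lambda$, which rankings cannot reveal. Mixtures of exponentials are log-convex, so $\Lambda$ is concave. A concave clock compresses differences in log arrival time, so the true mean reward gaps are at least the apparent ones.

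Define the pilot error and the combined error term by

$$
\mathcal E=\mathbb E_s\operatorname{Var}_{\pi_{\rm ref}(\cdot|s)}(r^\star-\widehat r),\qquad
\mathfrak E=\underbrace{\sqrt{\mathcal E}}_{\text{pilot error}}+\underbrace{\big(\log(1/\delta)/n\big)^{1/4}}_{\text{calibration error}}.
$$

**Theorem 3 (Finite-Sample Suboptimality Guarantee).** *Let $K\ge5$. There are $C<\infty$ and $\gamma\in(0,1]$, depending only on $B$ and $\beta$, such that Certified DPO satisfies, with probability at least $1-2\delta$,*

$$
\mathrm{SubOpt}_\beta(\widehat\pi)\le G^\star-\widehat L\le C\,\mathfrak E^{\gamma}.
$$

*If $\operatorname{Var}_{\pi_{\rm ref}(\cdot|s)}(\widehat r)\ge v_0>0$ for every $s$, one may take $\gamma=1$, with $C$ also depending on $v_0$.*

The variance condition concerns only the pilot and requires no labels. The bound has no residual bias term. Moreover, safety need not slow the convergence of the policy itself.

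**Corollary 1 (Safety Preserves the Pilot's Rate).** *Take $\widetilde\pi=\pi_{\rm pil}$. On the event of Theorem 3, if $G^\star>C\mathfrak E^\gamma$, then $\widehat\pi=\pi_{\rm pil}$ and $\mathrm{SubOpt}_\beta(\widehat\pi)\le e^{2B/\beta}\mathcal E/(2\beta)$.*

These three results are proved in Appendix B.

All our lower bounds use one instance, $\mathcal I_m$. It has $m$ equally likely prompts. Each prompt has $m$ responses of type 1 and $m$ of type 2, and $\pi_{\rm ref}$ is uniform. The true reward $r^\circ$ equals $\log3$ on type 1 and $0$ on type 2. Hence

$$
G^\star=F(\log3)>0,\qquad\text{where } F(\Delta)=\beta\log\cosh\big(\Delta/(2\beta)\big).
$$

Procedures may depend on $r^\circ$, so they may use it as a perfect pilot.

**Theorem 4 (Persistent Suboptimality with at Most Four Responses).** *There is an absolute constant $B_0$ with the following property. Let $2\le K\le4$, $B\ge B_0$, $\beta>0$, $n\ge1$ and $\delta,\eta\in(0,1)$. For all sufficiently large $m$, every $\delta$-safe procedure on $\mathcal I_m$ satisfies*

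$$
\mathbb P_{r^\circ}\{\mathrm{SubOpt}_\beta(\widehat\pi)\ge G^\star-\eta\}\ge1-\delta-\eta,
$$

*and every $\delta$-valid procedure satisfies $\mathbb P_{r^\circ}\{\widehat L\le\eta\}\ge1-\delta-\eta$.*

**Theorem 5 (Worst-Case Lower Bound on the Slack).** *For every $K\ge2$ there is $B_K$ with the following property. Let $B\ge B_K$, $\beta>0$, $n\ge1$ and $0<\delta\le1/64$. For all sufficiently large $m$, every $\delta$-valid procedure on $\mathcal I_m$ satisfies*

$$
\mathbb P_{r^\circ}\Big\{G^\star-\widehat L\ge c\min\big\{1,(\log(1/\delta)/n)^{1/4}\big\}\Big\}\ge\frac12,
$$

*where $c>0$ depends only on $K$ and $\beta$.*

On $\mathcal I_m$ with $\widehat r=r^\circ$, Theorem 3 applies with $\mathcal E=0$ and $\gamma=1$. For a large reward range, the optimal slack uniformly over $m$ is therefore of constant order for $K\le4$. For each fixed $K\ge5$, it is of order $\min\{1,(\log(1/\delta)/n)^{1/4}\}$.

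Finally, the positive result is necessarily one-sided.

**Proposition 1 (Persistent Bias of Optimism).** *Let $K\ge2$ and $B\ge\log6$, and let $\pi^\circ$ be the optimal policy for $r^\circ$. There is $c=c(\beta)>0$ such that the following holds for all $n,\delta,\eta$ and all sufficiently large $m$. If a statistic $\widehat U$ satisfies $\mathbb P_r\{G_r(\pi^\circ)\le\widehat U\}\ge1-\delta$ for every $r$, then*

$$
\mathbb P_{r^\circ}\{\widehat U\ge G^\star+c\}\ge1-\delta-\eta.
$$

The lower bounds are proved in Appendix C.

## 6 Conclusion

With one ranking of sampled responses per prompt, five responses are necessary and sufficient for safety and consistency to be compatible over all reward ranges. The reward need not be identified, because what five-response rankings cannot detect does not reduce the pilot's improvement.

The results are information-theoretic. Our constants grow very quickly with $B$, and we do not give an efficient algorithm for the inner minimization. We also leave open the best exponent for nearly constant pilots and the threshold for small reward ranges.

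## Appendix A. Validity of the Pessimistic Objective

### A.1 Setup and Auxiliary Quantities

Fix $s$ and $u$, and let $x,w,\sigma$ be as in Theorem 2. Let $b=\mathbb E[xw]/\mathbb E[x^2]\in[M^{-2},M^2]$ and $\zeta=w-bx$. Then $\mathbb E[x\zeta]=0$ and $\mathbb E\zeta^2=\sigma^2$. Define

$$
f(t)=\mathbb E[we^{-wt}],\quad g(t)=\mathbb E[xe^{-wt}],\quad\lambda=f/g,\quad\Lambda(t)=\int_0^t\lambda(\tau)\,d\tau .
$$

Here $f$ is the density of an arrival time, and $\Lambda$ is the population version of the estimator of Breslow (1974). We have

$$
M^{-2}\le\lambda\le M^2,\qquad e^{-Mt}/M\le f(t),g(t)\le M,\qquad|g'|\le Mg.
$$

For a bounded function $\varphi$, put

$$
R_\varphi(t)=\mathbb E\big[\varphi(x)(w-\lambda(t)x)e^{-wt}\big],\qquad I_\varphi(t)=\int_0^tg(\tau)R_\varphi(\tau)\,d\tau .
$$

Both are linear in $\varphi$ and vanish when $\varphi$ is constant. With $\chi_z(x)=\mathbb I\{x>z\}$, let

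$$
V(t)=\Big(\int_0^MI_{\chi_z}(t)^2\,dz\Big)^{1/2}.
$$

### A.2 Proofs

**Proof of Lemma 1.** Integrating over the earlier of the arrival times $T_1,T_2$ gives

$$
\mathbb E[\varphi(x_1)\xi_{12}\mid T_5=t]=\int_0^t\Big(g(\tau)\,\mathbb E[\varphi(x)we^{-w\tau}]-f(\tau)\,\mathbb E[\varphi(x)xe^{-w\tau}]\Big)d\tau=I_\varphi(t).
$$

Given $T_5$, the pairs $(x_1,\xi_{12})$ and $(x_3,\xi_{34})$ are i.i.d. Since $\min(x_1,x_3)=\int_0^M\chi_z(x_1)\chi_z(x_3)\,dz$, we obtain

$$
\mathcal D_s(u)=\int_0^\infty V(t)^2f(t)\,dt\ge0. \tag{1}
$$

For the upper bound, note that $\lambda(t)-b=\mathbb E[\zeta e^{-wt}]/g(t)$. Hence

$$
R_\varphi(t)=\mathbb E[\varphi(x)\zeta e^{-wt}]-\mathbb E[\zeta e^{-wt}]\,\frac{\mathbb E[\varphi(x)xe^{-wt}]}{g(t)},
$$

so $|R_{\chi_z}|\le2\sigma$. As $\int_0^\infty g=\mathbb E[x/w]\le M^2$, (1) gives $\mathcal D_s(u)\le4M^5\sigma^2$.

Finally, use the coefficient $\exp\mathbb E(u-\widehat r)$ in the minimum defining $\sigma^2$. The exponential is $M^3$-Lipschitz on $[-3B,3B]$, so $\sigma^2\le M^6\operatorname{Var}(u-\widehat r)$. ∎

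**Proof of Theorem 1.** The scores are i.i.d., satisfy $|Z|\le M^3$, and have mean $\mathbb E_s\mathcal D_s(r^\star)$. By Hoeffding's inequality, this mean is at most $\widehat\varepsilon^{\,2}$ with probability at least $1-\delta$. On that event, taking $u=r^\star(s,\cdot)$ in each minimum gives, for every $\pi$,

$$
L(\pi)\le G_{r^\star}(\pi)+\mathbb E_s\mathcal D_s(r^\star)/\widehat\varepsilon-\widehat\varepsilon\le G_{r^\star}(\pi).
$$

Since $G_{r^\star}(\pi_{\rm ref})=0$, the output satisfies $G_{r^\star}(\widehat\pi)\ge\widehat L\ge0$. ∎

## Appendix B. Suboptimality Upper Bound

**Proof Roadmap.** We write mean rewards as integrals of survival functions against $dt/t$. The discrepancy controls these functions on a middle range of times, where concavity of $\Lambda$ also yields a surplus of order $\kappa\sigma^2$. For very small and very large times we use a Taylor expansion. Its error is a small multiple of $\varepsilon+\sigma^2$, which the surplus can absorb.

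### B.1 Proof of the Attenuation Inequality

**Proof of Theorem 2.** We use the notation of Appendix A.1. The constants $c,C>0$ depend only on $B$ and $h_0$, and may change from line to line. Put

$$
S_\varphi(t)=\mathbb E[\varphi(x)e^{-wt}],\qquad\widehat S_\varphi(t)=\mathbb E[\varphi(x)e^{-xt}].
$$

**Step 1: Control of integrated residuals.** For Lipschitz $\varphi$, write $\varphi=\varphi(1/M)+\int_{1/M}^M\varphi'(z)\chi_z\,dz$. By Cauchy–Schwarz, (1) and the lower bound on $f$,

$$
|I_\varphi(t)|\le\sqrt M\,\|\varphi\|V(t),\qquad\int_0^{2\ell}V(t)\,dt\le Ce^{C\ell}\varepsilon. \tag{2}
$$

Let $t\le2\ell$. Let $(\varphi_\tau)_{0\le\tau\le t}$ be a continuously differentiable family with $\|\varphi_\tau\|+\|\partial_\tau\varphi_\tau\|\le A$, and put $\psi_\tau=\varphi_\tau/g(\tau)$. Then

$$
\frac d{d\tau}I_{\psi_\tau}(\tau)=R_{\varphi_\tau}(\tau)+I_{\partial_\tau\psi_\tau}(\tau),\qquad\|\psi_\tau\|+\|\partial_\tau\psi_\tau\|\le CAe^{C\ell}.
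$$

Integrating and applying (2) gives

$$
\Big|\int_0^tR_{\varphi_\tau}(\tau)\,d\tau\Big|\le CAe^{C\ell}\big(V(t)+\varepsilon\big). \tag{3}
$$

**Step 2: The clock is nearly common and nearly concave.** Take $\varphi_\tau(x)=\varphi(x)e^{-x(\Lambda(t)-\Lambda(\tau))}$. The function $\tau\mapsto\mathbb E[\varphi_\tau(x)e^{-w\tau}]$ has derivative $-R_{\varphi_\tau}(\tau)$. It equals $\widehat S_\varphi(\Lambda(t))$ at $\tau=0$ and $S_\varphi(t)$ at $\tau=t$. By (3),

$$
|S_\varphi(t)-\widehat S_\varphi(\Lambda(t))|\le Ce^{C\ell}\|\varphi\|\big(V(t)+\varepsilon\big),\qquad t\le2\ell. \tag{4}
$$

Next, let $Q(t)=\mathbb E[(w-\lambda(t)x)^2e^{-wt}]$. The definition of $\sigma^2$ gives $Q(t)\ge e^{-Mt}\sigma^2$. With $\mathrm{id}(x)=x$, differentiating $\lambda=f/g$ yields

$$
\lambda'=-\frac{\mathbb E[w(w-\lambda x)e^{-wt}]}{g}=-\frac{Q+\lambda R_{\rm id}}{g}.
$$

The first expression shows that $|\lambda'|\le C$. The second gives

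$$
\Lambda(t)-t\lambda(t)=-\int_0^t\tau\lambda'(\tau)\,d\tau=\int_0^t\frac{\tau Q(\tau)}{g(\tau)}\,d\tau+\int_0^tR_{\varphi_\tau}(\tau)\,d\tau,
$$

where now $\varphi_\tau(x)=\tau\lambda(\tau)x/g(\tau)$. Applying (3) with $A=Ce^{C\ell}$, we obtain

$$
\Lambda(t)-t\lambda(t)\ge c\,\sigma^2\,\mathbb I\{t\ge1\}-Ce^{C\ell}\big(V(t)+\varepsilon\big),\qquad t\le2\ell. \tag{5}
$$

**Step 3: A bound valid at all times.** Both $w$ and $bx$ lie in $[M^{-3},M^3]$. Taylor's theorem therefore gives, for every $t>0$,

$$
\big|S_\varphi(t)-\widehat S_\varphi(bt)+t\,\mathbb E[\varphi(x)e^{-bxt}\zeta]\big|\le\|\varphi\|\,t^2e^{-t/M^3}\sigma^2. \tag{6}
$$

By (1), there is $t_0\in[1,2]$ with $V(t_0)\le C\varepsilon$. Combine (6) with (4), the latter used with $\ell=2$:

$$
\big|t_0\,\mathbb E[\varphi(x)e^{-bxt_0}\zeta]-\widehat S_\varphi(bt_0)+\widehat S_\varphi(\Lambda(t_0))\big|\le C\|\varphi\|(\varepsilon+\sigma^2). \tag{7}
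$$

First take $\varphi(x)=xe^{bxt_0}$. The expectation in (7) is then $\mathbb E[x\zeta]=0$, and $\widehat S_\varphi'\le-c$ on $[0,2M^2]$. Hence $|\Lambda(t_0)-bt_0|\le C(\varepsilon+\sigma^2)$.

Now apply (7) to $\varphi(x)e^{bxt_0}$ for an arbitrary Lipschitz $\varphi$. The bound just obtained gives

$$
|\mathbb E[\varphi(x)\zeta]|\le C\|\varphi\|(\varepsilon+\sigma^2).
$$

The function $\varphi(x)e^{-bxt}$ has norm at most $C(1+t)e^{-t/M^3}\|\varphi\|$. Substituting into (6) yields

$$
|S_\varphi(t)-\widehat S_\varphi(bt)|\le C\|\varphi\|\,te^{-ct}(\varepsilon+\sigma^2),\qquad t>0. \tag{8}
$$

The constants in (8) do not depend on $\ell$.

**Step 4: Integral representation.** Put $N=-\widehat S_h$ and $\Phi(\tau)=\int_0^\tau N(t)\,dt/t$. Frullani's identity $\log w=\int_0^\infty(e^{-t}-e^{-wt})\,dt/t$, together with $\mathbb Eh(x)=0$, gives

$$
\mathbb E[h(x)\log w]=-\int_0^\infty S_h(t)\frac{dt}t,\qquad\mathbb E[h(x)\log x]=\Phi(\infty).
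$$

We claim that

$$
\kappa e^{-M\tau}\le\frac{N(\tau)}\tau\le C\,\mathbb E[xe^{-x\tau}]=-C\,\widehat S_1'(\tau). \tag{9}
$$

For the lower bound, $h$ and $x\mapsto-e^{-x\tau}-\tau e^{-M\tau}x$ are both nondecreasing on $[1/M,M]$, so their covariance is nonnegative. For the upper bound, use $N(\tau)\le h_0\mathbb Ee^{-x\tau}$ when $\tau\ge1$, and $N(\tau)=\mathbb E[h(x)(1-e^{-x\tau})]\le h_0M\tau$ when $\tau\le1$. Integrating (9) gives

$$
|\Phi(\tau)-\Phi(\tau')|\le C|\widehat S_1(\tau)-\widehat S_1(\tau')|. \tag{10}
$$

**Step 5: Combining the time ranges.** By (2), we can choose $t_1\in[e^{-\ell}/2,e^{-\ell}]$ and $t_2\in[\ell,2\ell]$ with $V(t_j)\le Ce^{C\ell}\varepsilon$ for $j=1,2$. Note that $[1,2]\subset[t_1,t_2]$.

Outside $[t_1,t_2]$, (8) gives

$$
-\int_{t\notin[t_1,t_2]}S_h(t)\frac{dt}t\ge\Phi(bt_1)+\Phi(\infty)-\Phi(bt_2)-Ce^{-c\ell}(\varepsilon+\sigma^2). \tag{11}
$$

Inside this interval, (4), (2) and $1/t\le2e^\ell$ allow us to replace $-S_h(t)$ by $N(\Lambda(t))$ at a total cost of $Ce^{C\ell}\varepsilon$. Moreover,

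$$
\frac{N(\Lambda(t))}t=\frac d{dt}\Phi(\Lambda(t))+\frac{N(\Lambda(t))}{\Lambda(t)}\cdot\frac{\Lambda(t)-t\lambda(t)}t .
$$

By (9), the ratio $N(\Lambda)/\Lambda$ lies in $[0,C]$, and it is at least $c\kappa$ for $t\in[1,2]$. Thus (5) and (2) give

$$
-\int_{t_1}^{t_2}S_h(t)\frac{dt}t\ge\Phi(\Lambda(t_2))-\Phi(\Lambda(t_1))+c\kappa\sigma^2-Ce^{C\ell}\varepsilon. \tag{12}
$$

Finally, by (10), (4) and (8), for $j=1,2$,

$$
\begin{aligned}
|\Phi(\Lambda(t_j))-\Phi(bt_j)|&\le C|\widehat S_1(\Lambda(t_j))-S_1(t_j)|+C|S_1(t_j)-\widehat S_1(bt_j)|\\
&\le Ce^{C\ell}\varepsilon+Ce^{-c\ell}\sigma^2 .
\end{aligned}
$$

Adding (11) and (12) and applying this bound proves the theorem. ∎

### B.2 Proof of the Main Upper Bounds

**Proof of Theorem 3.** The first inequality holds on the event of Theorem 1. For the second, we may assume $\mathfrak E\le1$, since $G^\star\le2B$ and $\widehat L\ge0$.

At each prompt, $\pi_{\rm pil}/\pi_{\rm ref}-1=h(x)$, where $h(x)=x^{1/\beta}/\mathbb E[x^{1/\beta}]-1$. This function has mean zero and satisfies $\|h\|\le C$ and $h'\ge c$, with constants depending only on $B,\beta$. We claim that, for some $\gamma_0\in(0,1]$ and every $u$,

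$$
\mathbb E[h(x)u(a)]\ge\mathbb E[h(x)\widehat r(s,a)]-C\varepsilon^{\gamma_0},\qquad\varepsilon=\sqrt{\mathcal D_s(u)}. \tag{13}
$$

Under the variance condition, $\kappa\ge c\operatorname{Var}(x)\ge cM^{-2}v_0$. A sufficiently large fixed $\ell$ then makes the coefficient of $\sigma^2$ in Theorem 2 nonnegative. This gives (13) with $\gamma_0=1$.

In general, Theorem 2 and $\sigma^2\le M^2$ bound the loss by $Ce^{-c\ell}+Ce^{C\ell}\varepsilon$. For small $\varepsilon>0$, take $\ell=\log(1/\varepsilon)/(2C)$. For $\varepsilon=0$, let $\ell\to\infty$. For $\varepsilon$ bounded away from zero, (13) follows from boundedness. This proves the claim.

Put $\gamma=\gamma_0/(2-\gamma_0)$. The quantity $\varepsilon^2/\widehat\varepsilon-C\varepsilon^{\gamma_0}$ is negative only if $\varepsilon^{2-\gamma_0}<C\widehat\varepsilon$, so it is always at least $-C'\widehat\varepsilon^{\,\gamma}$. By (13),

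$$
L(\pi_{\rm pil})\ge G_{\widehat r}(\pi_{\rm pil})-C\widehat\varepsilon^{\,\gamma}-\widehat\varepsilon .
$$

The pilot maximizes $G_{\widehat r}$. Also, $\pi^\star/\pi_{\rm ref}-1$ has mean zero at each prompt and absolute value at most $e^{2B/\beta}$. Therefore

$$
G_{\widehat r}(\pi_{\rm pil})\ge G_{\widehat r}(\pi^\star)\ge G^\star-e^{2B/\beta}\sqrt{\mathcal E}.
$$

By Hoeffding's inequality and Lemma 1, with probability at least $1-\delta$,

$$
\widehat\varepsilon^{\,2}\le4M^{11}\mathcal E+2M^3\sqrt{2\log(1/\delta)/n}\le C\mathfrak E^2 .
$$

Since $\widehat L\ge L(\pi_{\rm pil})$, a union bound completes the proof. ∎

**Proof of Corollary 1.** Theorem 3 gives $\widehat L>0$, so $\widehat\pi=\pi_{\rm pil}$. Its suboptimality equals $\beta\,\mathbb E_sD_{\rm KL}(\pi_{\rm pil}\|\pi^\star)$. Let $\pi_t\propto\pi_{\rm ref}\exp(((1-t)\widehat r+tr^\star)/\beta)$. Taylor's theorem for the log-partition function bounds the divergence at each prompt by $\max_{t\in[0,1]}\operatorname{Var}_{\pi_t}(r^\star-\widehat r)/(2\beta^2)$. The claim follows from $\pi_t\le e^{2B/\beta}\pi_{\rm ref}$. ∎

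## Appendix C. Worst-Case Lower Bounds

### C.1 From Mixtures to Fixed Rewards

Let $\mu=(\mu_1,\mu_2)$ be a pair of laws on $(0,\infty)$, and let $\omega\in\{1,2\}^k$ be a word. Define $p_\omega(\mu)=\mathbb P\{T_1<\dots<T_k\}$, where the $T_j$ are independent and $T_j$ is exponential with a random rate drawn from $\mu_{\omega_j}$. Put

$$
\Delta(\mu)=\int\log w\,d\mu_1-\int\log w\,d\mu_2,\qquad\mu^\circ=(\delta_3,\delta_1),
$$

where $\delta_v$ denotes the point mass at $v$.

An *environment* $\mathcal M$ is a finitely supported distribution over pairs of finitely supported laws on $[1/M,M]$. It induces a law on words of length $K$,

$$
P_{\mathcal M}(\omega)=K!\,2^{-K}\,\mathbb E_{\mu\sim\mathcal M}\,p_\omega(\mu).
$$

Let $P^\circ$ be this law for $\mu^\circ$.

An environment also defines a random reward $r$ on $\mathcal I_m$. Independently for each prompt, draw $\mu\sim\mathcal M$. Then give each response of type $i$ an independent weight $e^{r(s,a)}\sim\mu_i$. The mean $\bar r=\mathbb Er$ depends only on the type, and its gap between the types is $\mathbb E\Delta(\mu)$. Let $\mathbb Q$ be the joint law of $r$, the data generated under $r$, and the output of a procedure. A guarantee that holds for each fixed reward also holds under $\mathbb Q$.

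**Lemma 2 (Reduction).** *Fix $n,K,B$ and $\mathcal M$, and let $m\to\infty$. The following hold uniformly over procedures.*

*(a) For any event $E$ determined by the output,*

$$
\mathbb P_{r^\circ}(E)^2\le\big(\mathbb Q(E)+o(1)\big)\big(1+\chi^2(P^\circ\|P_{\mathcal M})\big)^n .
$$

*If $P_{\mathcal M}=P^\circ$, then $\mathbb P_{r^\circ}(E)=\mathbb Q(E)+o(1)$.*

*(b) $\mathbb E_{\mathbb Q}|G_r(\widehat\pi)-G_{\bar r}(\widehat\pi)|=o(1)$.*

**Proof.** (a) Let $\mathbb Q'$ be the experiment in which each unit receives a fresh $\mu$ and each candidate position a fresh weight. Prompts and candidates have the same law under $\mathbb Q$ and $\mathbb Q'$. Given these, the rankings also have the same law, unless a prompt repeats or a response repeats within a unit. The two data laws are therefore within total variation $(n^2+nK^2)/m$.

For one unit, the likelihood ratio of $\mathbb P_{r^\circ}$ to $\mathbb Q'$ is $P^\circ(\omega)/P_{\mathcal M}(\omega)$, where $\omega$ lists the types in ranked order. Under $\mathbb Q'$, these words are i.i.d. with law $P_{\mathcal M}$. The first claim follows by Cauchy–Schwarz. If $P_{\mathcal M}=P^\circ$, the ratio equals one, which gives the second.

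(b) The difference is an average over prompts of the terms

$$
\sum_a\big(\widehat\pi(a|s)-\pi_{\rm ref}(a|s)\big)\big(r(s,a)-\bar r(s,a)\big),
$$

each bounded in absolute value by $4B$. Given the data and the internal randomness, the terms for unsampled prompts are independent and centered. The expectation is thus at most $4B(n/m+m^{-1/2})$. ∎

### C.2 Hiding Rare Bad Responses

We will use the following observation twice. Suppose that

$$
\int e^{-wt}d\mu_1=e^{-3\psi(t)},\qquad\int e^{-wt}d\mu_2=e^{-\psi(t)} \tag{14}
$$

for an increasing bijection $\psi$ of $[0,\infty)$. Applying $\psi$ to the arrival times preserves their order and makes them exponential with rates $3$ and $1$. Hence $p_\omega(\mu)=p_\omega(\mu^\circ)$ for every word.

**Lemma 3 (Compensation).** *Let $\mathcal W$ be a finite set of words. There are $\theta_0,C_0>0$, depending only on $\mathcal W$, with the following property. For all $\theta\in(0,\theta_0]$ and $v\in(0,1]$, there is a pair $\mu$ of finitely supported laws on $\{v\}\cup[1,4]$ such that*

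$$
|\Delta(\mu)-\log3-\theta\log v|\le C_0\theta,\qquad\max_{\omega\in\mathcal W}|p_\omega(\mu)-p_\omega(\mu^\circ)|\le C_0\theta^2 .
$$

*For $\mathcal W=\mathcal W_4:=\{12,122,1222,112,1122,1112\}$, one can also ensure that $p_\omega(\mu)=p_\omega(\mu^\circ)$ for every word of length at most four.*

**Proof.** Write $p=(p_\omega)_{\omega\in\mathcal W}$ and $(w_1^\circ,w_2^\circ)=(3,1)$.

**Step 1: First-order expansion.** Each $p_\omega(\mu)$ integrates a PL probability against $\mu_{\omega_1}\otimes\dots\otimes\mu_{\omega_k}$. That probability is a rational function with values in $[0,1]$.

Suppose $\mu_i$ is obtained by moving masses $\theta_{il}\ge0$ from $w_i^\circ$ to points $v_{il}>0$, with total moved mass $\Theta\le1$. Expanding the product measures gives

$$
p(\mu)=p(\mu^\circ)+\sum_{i,l}\theta_{il}\,k_i(v_{il})+O(\Theta^2), \tag{15}
$$

uniformly in the points $v_{il}$. Here $k_i(v)_\omega$ is the sum, over positions of type $i$ in $\omega$, of the change in the PL probability when the weight in that position is replaced by $v$. In particular, $k_i$ is bounded and analytic on $(0,\infty)$.

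**Step 2: Perturbations that cancel.** Fix $z>0$. Give type $i$ the weight $w_i^\circ+zN_i$, where $N_i$ is Poisson with mean $\theta w_i^\circ$. Then (14) holds with $\psi(t)=t+\theta(1-e^{-zt})$, so $p$ is unchanged. Letting $\theta\to0$ in (15) gives

$$
3k_1(3+z)+k_2(1+z)=0. \tag{16}
$$

**Step 3: Construction.** Let $\mathcal V$ be the span of $\{k_1(v):v>0\}$. By analyticity, a linear functional that vanishes on $k_1((3,4])$ vanishes on $\mathcal V$. So $\mathcal V$ has a basis $b_j=k_1(3+z_j)$, $j=1,\dots,d$, with $z_j\in(0,1]$.

Write $k_1(v)=-\sum_j\alpha_j(v)b_j$. Since $k_1$ is bounded, there is $A$ with $|\alpha_j(v)|\le A-1$ for all $j$ and $v$. For $y\in[-\theta,\theta]^d$, set

$$
\begin{aligned}
\mu_1&=\delta_3+\theta(\delta_v-\delta_3)+\sum_j\big(\theta A+\theta\alpha_j(v)+y_j\big)(\delta_{3+z_j}-\delta_3),\\
\mu_2&=\delta_1+\frac{\theta A}3\sum_j(\delta_{1+z_j}-\delta_1).
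\end{aligned}
$$

All moved masses are nonnegative and $O(\theta)$. These are therefore probability laws for $\theta\le\theta_0$, where $\theta_0$ does not depend on $v$. The bound on $\Delta(\mu)$ is immediate. By (15) and (16),

$$
p(\mu)-p(\mu^\circ)=\sum_jy_jb_j+e(y),\qquad\|e(y)\|_\infty\le C\theta^2, \tag{17}
$$

where $e$ is continuous and $C$ does not depend on $v$. Taking $y=0$ proves the first assertion.

**Step 4: Exact matching on $\mathcal W_4$.** These six words are $1^i2^j$ with $i,j\ge1$ and $i+j\le4$. Suppose $\mu_2=\delta_1$, and let $F_1$ be the distribution function of a type-1 arrival time. Then

$$
p_{1^i2^j}(\mu)=\frac1{i!\,(j-1)!}\int_0^\infty F_1(t)^ie^{-jt}\,dt .
$$

Consequently,

$$
k_1(v)_{1^i2^j}=\int_0^\infty q_{ij}(t)\,(e^{-3t}-e^{-vt})\,dt,\qquad q_{ij}(t)=\frac{(1-e^{-3t})^{i-1}e^{-jt}}{(i-1)!\,(j-1)!}.
$$

Suppose that a linear combination of these six coordinates vanishes for all $v$. The corresponding combination of the $q_{ij}$ then has a constant Laplace transform. The constant is zero, as $v\to\infty$ shows, so the combination vanishes identically.

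The $q_{ij}$ are polynomials in $e^{-t}$ of the distinct degrees $1,2,3,4,5,7$, so the combination is trivial. Thus $\mathcal V=\mathbb R^6$, and we may write $e(y)=\sum_je_j(y)b_j$ with $|e_j(y)|\le C\theta^2$.

After decreasing $\theta_0$, the map $y\mapsto-(e_j(y))_j$ sends $[-\theta,\theta]^6$ into itself. Brouwer's theorem gives a fixed point, and at this point (17) vanishes.

**Step 5: All words of length at most four.** Splitting according to how two independent ordered groups of arrivals interleave gives $p_\omega p_{\omega'}=\sum_\nu p_\nu$. The sum runs over the shuffles $\nu$ of $\omega$ and $\omega'$, with multiplicity.

By Radford (1979), the rational shuffle algebra on an ordered alphabet is freely generated by the Lyndon words, that is, the words strictly smaller than all their proper rotations. The algebra is graded by length. Each $p_\omega$ with $|\omega|\le4$ is therefore a fixed polynomial in the values of $p$ on Lyndon words of length at most four.

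These Lyndon words are $1$, $2$ and the six words of $\mathcal W_4$. Since $p_1=p_2=1$, Step 4 completes the proof. ∎

### C.3 Proof of the Main Lower Bounds

**Proof of Theorem 4.** Apply Lemma 3 with $\mathcal W_4$ and $\theta=\theta_0$. Since $\theta_0$ and $C_0$ do not depend on $v$, we can fix $v$ so small that $\Delta(\mu)<0$. Set $B_0=\max\{\log4,\log(1/v)\}$.

Let $\mathcal M$ mix $\mu$ and $\mu^\circ$ in the proportions that give $\mathbb E\Delta=0$. Then $P_{\mathcal M}=P^\circ$ and $\bar r$ is constant. In particular, $G_{\bar r}(\pi)=-\beta H(\pi)$.

For a safe procedure, $\mathbb Q\{G_r(\widehat\pi)\ge0\}\ge1-\delta$. Lemma 2(b) and Markov's inequality give

$$
\mathbb Q\{H(\widehat\pi)\le\eta^2\}\ge1-\delta-o(1).
$$

By Lemma 2(a), the same bound holds under $\mathbb P_{r^\circ}$. On this event, Pinsker's and Jensen's inequalities give

$$
G_{r^\circ}(\widehat\pi)\le(\log3)\sqrt{H(\widehat\pi)/2}\le\eta ,
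$$

which is the first claim.

For a valid procedure, $G_{\bar r}\le0$ and Lemma 2(b) give $\mathbb Q\{\widehat L\le\eta\}\ge1-\delta-o(1)$. Lemma 2(a) transfers this bound to $\mathbb P_{r^\circ}$. ∎

**Proof of Theorem 5.** Apply Lemma 3 with $\mathcal W=\{1,2\}^K$ and $v=e^{-C_0-1}$. Set $B_K=\max\{\log4,C_0+1\}$, and let $\mathcal M$ be the point mass at the resulting $\mu$.

Every word has positive probability under $P^\circ$. Hence there are $\theta_1,C_1>0$, depending only on $K$, such that for $\theta\le\theta_1$,

$$
1\le\Delta(\mu)\le\log3-\theta,\qquad\chi^2(P^\circ\|P_{\mathcal M})\le C_1\theta^4 .
$$

Choose

$$
\theta=\min\Big\{\theta_1,\Big(\frac{\log(1/\delta)}{2C_1n}\Big)^{1/4}\Big\},
$$

so that $(1+\chi^2)^n\le\delta^{-1/2}$. Put $c_1=F'(1)/2>0$. Since $F$ is convex,

$$
\max_\pi G_{\bar r}(\pi)=F(\Delta(\mu))\le G^\star-2c_1\theta .
$$

Let $E=\{\widehat L>G^\star-c_1\theta\}$. On $E$, either the certificate fails or $G_r(\widehat\pi)-G_{\bar r}(\widehat\pi)>c_1\theta$. Validity and Lemma 2(b) therefore give $\mathbb Q(E)\le\delta+o(1)$. By Lemma 2(a), for large $m$,

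$$
\mathbb P_{r^\circ}(E)^2\le2\delta\cdot\delta^{-1/2}\le\tfrac14 .
$$

Thus $G^\star-\widehat L\ge c_1\theta$ with probability at least $1/2$. ∎

**Proof of Proposition 1.** Let $\mu_2$ be uniform on $\{1,2\}$, and let $\mu_1$ be the law of the sum of three independent draws from $\mu_2$. Then (14) holds, so the point mass $\mathcal M$ at $\mu$ satisfies $P_{\mathcal M}=P^\circ$ for every $K$.

Strict concavity of the logarithm gives $\Delta(\mu)>\log3$. The policy $\pi^\circ$ assigns probability $q>1/2$ to type 1, so

$$
G_{\bar r}(\pi^\circ)=G^\star+(q-\tfrac12)\big(\Delta(\mu)-\log3\big)=:G^\star+2c .
$$

The coverage assumption and Lemma 2(b), applied to the fixed policy $\pi^\circ$, give $\mathbb Q\{\widehat U\ge G^\star+c\}\ge1-\delta-o(1)$. Lemma 2(a) completes the proof. ∎
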